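# Slow Replay: Near-Optimal Off-Policy Visual Domain Transfer under Imperfect Alignment

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many target-domain images are needed to transfer a visuomotor policy when state-conditional alignment is imperfect. The dynamics and the source domain are known. There are $K$ actions, a horizon $H$ and a finite class $\Pi$ of memoryless policies, and the learner may take independent images at states of its choice. Let $L$ bound the order-2 Rényi divergence between a policy's target behavior and a source reference, summed along any source trajectory.

We show that $O(KH^2e^{L}\log|\Pi|/\varepsilon^2)$ off-policy, expert-free images suffice to come within $\varepsilon$ of the target loss of every such policy. The images come from one slow replay of simulated trajectories.

Two worst-case lower bounds hold for $L\le H/4$ and sufficiently large classes. First, when $e^L$ and $1/\varepsilon$ exceed a fixed power of $\log(KH)$, the rate is optimal up to such a power, even among fully adaptive learners with an expert. Second, on-policy learners with an expert and one image per step can need superpolynomially more data. At constant accuracy, with $K=2$ and $L=\log H$, they need $H^{\Omega(\log H/\log\log H)}$ images on problems that slow replay solves with $O(H^3\log^2H)$.

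## 1 Introduction

A vision-based policy trained in simulation must eventually act on images that the simulator never produced. Testing it in the new domain may be unsafe, and an expert may be unavailable there. Liu and Cao [1] therefore proposed learning from a small off-policy buffer of state-labelled target images. They align source and target latents conditionally on the state. Their analysis bounds the target imitation loss by the source loss plus a square root involving the alignment loss and an image-level divergence.

This leaves two questions open. The first concerns imperfect alignment. In the bound of [1], misalignment is an error that no amount of data removes, and the bound becomes vacuous once the divergence accumulated over an episode is of order one. Can the target loss itself still be minimized off-policy?

The second concerns the cost of working off-policy. The experiments of [1] use on-policy DAgger [2] with a target-domain expert as a stand-in for the best attainable data efficiency, and the off-policy method sometimes does better. They also transfer a racing policy using only low-speed data. How does such data compare with on-policy supervision?

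We answer both questions in a minimax sense, for finitely many actions and a buffer whose states the learner chooses. Our contributions are the following.

- **Misalignment can be paid for with data.** A buffer designed entirely in simulation, with $O(KH^2e^L\log|\Pi|/\varepsilon^2)$ images, suffices to compete with every policy of Rényi alignment cost at most $L$ (Theorem 4.1). No model of the target images is needed, and the sizes of the state and image spaces do not appear.
- **Interaction and experts save at most a polylogarithmic factor.** A worst-case lower bound matches this rate in all five parameters, up to $\operatorname{polylog}(KH)$, in the range given in the abstract (Theorem 6.1). It allows arbitrary adaptive resets and output policies with memory.
- **On-policy supervision can be far worse.** For large classes and constant accuracy, learning from one image per step costs a power of $KH$ whose exponent grows almost linearly in $L$ (Theorem 6.2 and Proposition 6.4).

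## 2 Problem Formulation

### 2.1 Definition and Control Objective

We use a finite-horizon version of the model in [1]:

$$x_1\sim\mathcal X_0,\qquad y_h\sim e(\cdot\mid x_h),\qquad x_{h+1}=f(x_h,u_h),\qquad h=1,\dots,H .$$

The state includes the time step, and images are independent given the states. The state space $\mathcal X$ and the image space $\mathcal Y$ are finite but arbitrarily large. There are $K\ge2$ actions, and $H\ge2$. Logarithms are natural unless a base is shown.

The learner knows $f$, $\mathcal X_0$ and the source observation model $e_s$. It does not know the target model $e_t$.

A known loss $\ell(\tau)\in[0,1]$ is assigned to each trajectory $\tau=(x_h,u_h)_{h\le H}$. This covers normalized control costs. It also covers weighted averages of the imitation errors $d(u_h,\pi_\beta(x_{1:h}))\in[0,1]$ against a history-dependent expert $\pi_\beta$. We write $\mathcal J_t(\pi)$ for the expected loss of $\pi$ in closed loop in the target domain.

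The learner is given a reference policy $\pi_0$, for example one trained in the source domain. It is also given a finite class $\Pi$ of memoryless, possibly randomized policies $\pi(u\mid y)$. The state-conditional action distributions are

$$p(u\mid x)=\mathbb E_{y\sim e_s(\cdot\mid x)}\,\pi_0(u\mid y),\qquad q_\pi(u\mid x)=\mathbb E_{y\sim e_t(\cdot\mid x)}\,\pi(u\mid y).$$

Thus $p$ is known and $q_\pi$ is not. Let $P$ and $Q_\pi$ be the trajectory laws they induce, so that $\mathcal J_t(\pi)=\mathbb E_{Q_\pi}\ell$.

### 2.2 Supervision

A *query* at a state $x$ returns a fresh image from $e_t(\cdot\mid x)$. We count images and distinguish four kinds of learner.

- An **off-policy** learner fixes all its queries before seeing any image.
- An **interactive** learner chooses each query freely, using all earlier images.
- An **$m$-limited** learner is an interactive learner that queries no state more than $m$ times.
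- An **on-policy** learner runs episodes from $x_1\sim\mathcal X_0$ and receives exactly one image at each visited state. It may choose its actions using the true states and all earlier images.

In the lower bounds, the expert is fully known to the learner, so expert labels are free. Target-domain DAgger is therefore an on-policy learner. Our own algorithm evaluates $\ell$ only on simulated trajectories.

A learner outputs a policy $\hat\pi$, which is deployed without access to the state. It may lie outside $\Pi$, randomize, and remember past images and actions.

## 3 Related Works

### 3.1 Policy Learning with State Access

The closest work is [1], which introduced the setting and gives no finite-sample guarantee. Lee et al. [3] learn partially observed systems whose states are revealed during training. Their bounds involve the numbers of states and observations, or a realizable class of observation models. Guo et al. [4] use several observations of one hidden state, under revealing or distinguishability conditions.

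With only a policy class, the trajectory trees of Kearns, Mansour and Ng [5] use on the order of $K^H$ samples. Jia et al. [6] separate simulator access from online access in terms of spanning capacity, which can be exponential in $H$. Krishnamurthy, Li and Sekhari [7] and Li [8] study the limits of several reset models. Our parameter is instead the state-conditional divergence from a known reference, and our separation comes from repeated images of one state.

### 3.2 Importance Sampling and Information Bounds

Our algorithm combines known estimation ideas. Importance sampling needs a sample size exponential in a divergence [9]. Weights can be conditioned to reduce their variance [10]. They can also be replaced by unbiased estimates [11, 12], and taking the inner sample size proportional to the sequence length is standard in that literature [13]. The selection rule and its concentration argument are the logarithmic smoothing of Sakhi et al. [14]. Johnson et al. [15] use repeated responses at one input to assess a conditional distribution. Price et al. [16] use likelihood ratios to estimate the distance between two autoregressive models from prefix queries.

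Our main technical contribution is the lower bound. It uses the strong data-processing inequality for the binary symmetric channel [17, 18]. It also uses the principle of Russo and Zou [19] that an adaptive choice carrying little information behaves like an independent one.

## 4 Transfer Learning via Alignment

### 4.1 Alignment Cost

For distributions on actions, let $D_2(q\|p)=\log\sum_u q(u)^2/p(u)$. This equals $+\infty$ unless $q\ll p$.

**Definition 4.1 (Alignment cost).** For $\pi\in\Pi$, put

$$L(\pi)=\max_{\tau:\,P(\tau)>0}\ \sum_{h=1}^H D_2\big(q_\pi(\cdot\mid x_h)\,\|\,p(\cdot\mid x_h)\big),$$

$$L_{\rm KL}(\pi)=\mathbb E_P\sum_{h=1}^H d_{\rm KL}\big(p(\cdot\mid x_h)\,\|\,q_\pi(\cdot\mid x_h)\big).$$

The second quantity is the alignment loss of [1], summed over the horizon, measured on actions, and taken against a fixed source policy. The first uses order 2, the opposite direction and the worst source trajectory. If $\pi$ and $\pi_0$ share a control head, data processing bounds each quantity by its counterpart for the state-conditional latent distributions. Both then vanish under perfect latent alignment.

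**Definition 4.2 (Sample complexity).** A *problem* consists of $f,\mathcal X_0,\ell,e_s,\pi_0$ and $\Pi$. A learner is *$(L,\varepsilon)$-successful* on it if

$$\mathbb E\,\mathcal J_t(\hat\pi)\le\min_{\pi\in\Pi}\mathcal J_t(\pi)+\varepsilon$$

for every $e_t$ under which all $\pi\in\Pi$ have $L(\pi)\le L$.

Fix $K,H$, an integer $S\ge2$, $L\ge0$ and $0<\varepsilon\le1/2$. Let $N_{\rm off}$ be the least $N$ such that every problem with $|\Pi|\le S$ has a successful off-policy learner using at most $N$ images. Define $N_{\rm int}$, $N_m$ and $N_{\rm on}$ in the same way for interactive, $m$-limited and on-policy learners.

### 4.2 Connection to the Target Loss

The upper bound needs less than Definition 4.2 assumes. Only the comparison policy must have bounded cost.

**Theorem 4.1.** *Let $L\ge0$, $0<\varepsilon\le1/2$ and $0<\delta<1$. Algorithm 1 is off-policy and uses at most*

$$4KH^2\left\lceil\frac{136\,e^L\log(4|\Pi|/\delta)}{\varepsilon^2}\right\rceil$$

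*images. For every $e_t$, with probability at least $1-\delta$, both of the following hold.*

1. *$\mathcal J_t(\hat\pi)\le\mathcal J_t(\pi)+\varepsilon$ for every $\pi\in\Pi$ with $L(\pi)\le L$.*
2. *$\mathcal J_t(\hat\pi)\le\mathcal J_t(\pi)+2L_{\rm KL}(\pi)+\varepsilon$ for every $\pi\in\Pi$.*

*With $\delta=1/e$, both inequalities also hold in expectation. In particular,*

$$N_{\rm int}\le N_{\rm off}=O\!\left(\frac{KH^2e^L\log S}{\varepsilon^2}\right).$$

*Proof.* See Appendix 8.1. ∎

**Remark.** Part 1 has no error floor: for any finite $L$, more data drives the excess loss to zero. Part 2 holds already with $L=0$ and is linear in the KL alignment loss. Neither part involves a divergence between source and target images, so their supports may be disjoint.

## 5 Proposed Approach

### 5.1 Off-Policy Evaluation from Repeated Images

Simulate a trajectory $\tau\sim P$. Its importance weight for $\pi$ is

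$$w_\pi(\tau)=\frac{Q_\pi(\tau)}{P(\tau)}=\prod_{h=1}^H r_h,\qquad r_h=\frac{q_\pi(u_h\mid x_h)}{p(u_h\mid x_h)}.$$

To estimate it, take $m_h=\lceil H/p(u_h\mid x_h)\rceil$ target images $y_{h,1},\dots,y_{h,m_h}$ at $x_h$, and set

$$\hat w_\pi=\prod_{h=1}^H\frac{\sum_{a=1}^{m_h}\pi(u_h\mid y_{h,a})}{m_h\,p(u_h\mid x_h)}.\tag{1}$$

The same images serve every $\pi\in\Pi$. We call this *slow replay*. When images depend only on the pose, it amounts to retracing a simulated path and pausing along the way. No learned policy controls the system during collection.

**Lemma 5.1.** *One replay uses at most $2KH^2$ images in expectation. Moreover,*

$$\mathbb E[\hat w_\pi\mid\tau]=w_\pi(\tau),\qquad \mathbb E[\hat w_\pi^2\mid\tau]\le\prod_{h=1}^H\Big(r_h^2+\frac{r_h}{H}\Big),\qquad \mathbb E\,\hat w_\pi^2\le e^{L(\pi)+1}.$$

*Proof.* See Appendix 8.1. ∎

### 5.2 Pessimistic Policy Selection

Badly aligned policies may have very large weights. Logarithmic smoothing prevents their scores from being overestimated.

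> **Algorithm 1: Slow Replay**
>
> **Input:** $L,\varepsilon,\delta$. Set $\lambda=\varepsilon e^{-L}/34$ and $n=\lceil4\log(4|\Pi|/\delta)/(\lambda\varepsilon)\rceil$.
>
> 1. Simulate $\tau^1,\dots,\tau^n\sim P$ independently. If their replays would need more than $4KH^2n$ images in total, redraw the whole list.
> 2. Replay these trajectories in the target domain and compute $\hat w_\pi^1,\dots,\hat w_\pi^n$ by (1).
> 3. Return the policy $\hat\pi\in\Pi$ that maximizes
> $$\hat V_\pi=\frac1{\lambda n}\sum_{i=1}^n\log\Big(1+\lambda\,\hat w_\pi^i\,\big(1-\ell(\tau^i)\big)\Big).$$

## 6 Target-Domain Data Efficiency

In this section $c_0$ is a sufficiently large universal constant. Both lower bounds use a 0–1 imitation loss at a single step. In their hard problems, all policies in $\Pi$ agree on source images, and the latent can be taken to be the action. They therefore also apply when alignment cost is measured on latents with one encoder shared across domains.

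### 6.1 Tightness of the Upper Bound

**Theorem 6.1.** *Let $\Gamma=(\log(4KH))^{c_0}$. Suppose that*

$$\log\Gamma\le L\le H/4,\qquad \varepsilon\le1/\Gamma,\qquad S\ge(KHe^L/\varepsilon)^{c_0}.$$

*Then*

$$N_{\rm int}\ \ge\ \frac1\Gamma\cdot\frac{KH^2e^L\log S}{\varepsilon^2}.$$

*Proof.* See Appendices 8.2–8.6. ∎

In this range, $N_{\rm off}$ and $N_{\rm int}$ differ by a factor $O(\Gamma)$, which does not depend on $L$, $\varepsilon$ or $S$.

The proof has two main steps. First, a list of $N$ queries carries at most about $N\log|\mathcal X|$ nats of information. It is therefore nearly independent of the behavior of most policies in a large class, and adaptivity does not help to evaluate them.

Second, we hide the value of a policy beneath several blocks of weakly biased actions. Images inside a block and images below it are each uninformative alone. Together they reveal an amount bounded by the product of their two budgets. Up to logarithms, each added block changes the cost from $T$ to $\sqrt{KH^2\,T}$. After about $\log\log(KH)$ blocks, the cost is close to the fixed point $KH^2$.

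### 6.2 Low-Speed Data versus On-Policy Data

Slow replay takes up to about $KH$ images per state on average. The next result shows that taking far fewer can be very costly.

**Theorem 6.2.** *Suppose that $22\le L\le H/4$, $\varepsilon\le1/16$ and $S\ge(KH/\varepsilon)^{c_0L}$. For every $m\ge1$,*

$$N_m\ \ge\ 2^{-19}\left(\frac{KH}{28\,mL^2}\right)^{\lfloor L/(7\log L)\rfloor}\frac{\log S}{\varepsilon^2}.$$

*The same bound, with $m=1$, holds for $N_{\rm on}$.*

*Proof.* See Appendices 8.2–8.6. ∎

Substituting into Theorems 4.1 and 6.2 gives the separation.

**Corollary 6.3.** *Let $K=2$, $\varepsilon=1/16$, $L=\log H$ and $S=\lceil(32H)^{c_0\log H}\rceil$. As $H\to\infty$,*

$$N_{\rm off}=O(H^3\log^2H),\qquad N_{\rm on}\ge H^{\Omega(\log H/\log\log H)}.$$

*The lower bound also holds for $N_m$ whenever $m\le H^{0.9}$.*

Thus on-policy learning with an expert is not a ceiling on data efficiency. The advantage of slow replay lies in its repeated images, which reveal how a policy's actions are distributed at a given state.

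The on-policy exponent in Theorem 6.2 is optimal up to a factor $O(\log L)$ at constant accuracy.

**Proposition 6.4.** *For all $L\ge0$ and $0<\varepsilon\le1/2$,*

$$N_{\rm on}\le(KH)^{O(L+\log(1/\varepsilon))}\log S .$$

*Proof.* See Appendix 8.7. ∎

## 7 Future Works

Our results concern sample complexity. We make no claim about the cost of maximizing $\hat V_\pi$ over neural networks, and we report no experiments. The lower bounds are worst-case, use exponentially many states, and concern $L(\pi)$ rather than $L_{\rm KL}(\pi)$. Smooth low-dimensional systems may need much less data.

We have not determined the exact rate when $L$ or $1/\varepsilon$ is below the threshold of Theorem 6.1, or when the class is small. Recurrent policy classes and temporally correlated image noise also remain open.

## 8 Appendix

### 8.1 Proofs of Lemma 5.1 and Theorem 4.1

*Proof of Lemma 5.1.* Given $x_h$, the mean of $m_h$ is at most $KH+1\le2KH$. Summing over $h$ gives the image count.

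Given $\tau$, the factors in (1) are independent, and the $h$-th has mean $r_h$. Since $\pi(u_h\mid y)\in[0,1]$, its variance is at most

$$\frac{q_\pi(u_h\mid x_h)}{m_h\,p(u_h\mid x_h)^2}\le\frac{r_h}{H}.$$

This proves the two conditional statements.

Now assume $L(\pi)<\infty$, and let $D_h\ge0$ be the $h$-th summand in its definition. Then

$$\mathbb E_P\big[r_h^2+r_h/H\ \big|\ x_{1:h},u_{1:h-1}\big]=e^{D_h}+1/H\le e^{D_h}(1+1/H).$$

By successive conditioning, $\prod_h(r_h^2+r_h/H)e^{-D_h}$ has mean at most $(1+1/H)^H\le e$. Since $\sum_hD_h\le L(\pi)$ almost surely, the last statement follows. ∎

*Proof of Theorem 4.1.* Step 1 of the algorithm enforces the image bound. For now, ignore the redrawing, so that the replays are independent. Put

$$V_\pi=1-\mathcal J_t(\pi),\qquad G_\pi=\hat w_\pi(1-\ell),\qquad \beta_\pi=Q_\pi\{\tau:P(\tau)=0\}+\mathbb E\frac{\lambda\hat w_\pi^2}{1+\lambda\hat w_\pi}.$$

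Lemma 5.1 gives $\mathbb EG_\pi=\mathbb E_{Q_\pi}[(1-\ell)\mathbf 1\{P(\tau)>0\}]$. Also $0\le G_\pi\le\hat w_\pi$, and $g\mapsto\lambda g^2/(1+\lambda g)$ is increasing on $[0,\infty)$. Hence

$$\mathbb EG_\pi\le V_\pi,\qquad \mathbb E\frac{G_\pi}{1+\lambda G_\pi}=\mathbb EG_\pi-\mathbb E\frac{\lambda G_\pi^2}{1+\lambda G_\pi}\ge V_\pi-\beta_\pi .$$

It follows that

$$\mathbb Ee^{\lambda n\hat V_\pi}=(1+\lambda\mathbb EG_\pi)^n\le e^{\lambda nV_\pi},$$

$$\mathbb Ee^{-\lambda n\hat V_\pi}=\Big(1-\lambda\,\mathbb E\frac{G_\pi}{1+\lambda G_\pi}\Big)^n\le e^{-\lambda n(V_\pi-\beta_\pi)}.$$

By Markov's inequality and a union bound, outside an event of probability $2|\Pi|e^{-t}$,

$$V_\pi-\beta_\pi-\frac t{\lambda n}\le\hat V_\pi\le V_\pi+\frac t{\lambda n}\qquad\text{for all }\pi\in\Pi .$$

Redrawing conditions on an event of probability at least $1/2$, by Lemma 5.1 and Markov's inequality. Therefore, for every $t>0$, the algorithm satisfies

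$$\mathcal J_t(\hat\pi)\le\min_{\pi\in\Pi}\{\mathcal J_t(\pi)+\beta_\pi\}+\frac{2t}{\lambda n}\tag{2}$$

with probability at least $1-4|\Pi|e^{-t}$. For $t=\log(4|\Pi|/\delta)$, the last term is at most $\varepsilon/2$. Integrating the tail shows that (2) holds in expectation with $t=\log(4|\Pi|)+1$. It remains to bound $\beta_\pi$.

**Part 1.** If $L(\pi)\le L$, then $q_\pi\ll p$ at every state reachable under $P$, and so $Q_\pi\ll P$. Lemma 5.1 gives $\beta_\pi\le\lambda e^{L+1}\le\varepsilon/2$.

**Part 2.** Bound $\lambda\hat w_\pi^2/(1+\lambda\hat w_\pi)$ by $\hat w_\pi$ when $w_\pi>6$, and by $\lambda\hat w_\pi^2$ otherwise. The conditional mean of $r_h$ under $P$ is at most $1$, so Lemma 5.1 gives

$$\beta_\pi\le Q_\pi\{Q_\pi>6P\}+6\lambda\,\mathbb E_P\prod_h(r_h+1/H)\le Q_\pi\{Q_\pi>6P\}+6e\lambda .$$

Here $6e\lambda\le\varepsilon/2$. By the chain rule,

$$L_{\rm KL}(\pi)=d_{\rm KL}(P\|Q_\pi)=\sum_\tau\Big(P(\tau)\log\frac{P(\tau)}{Q_\pi(\tau)}-P(\tau)+Q_\pi(\tau)\Big).$$

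Every summand is nonnegative. When $Q_\pi(\tau)>6P(\tau)$, the summand is at least $Q_\pi(\tau)\big(1-\frac{1+\log6}{6}\big)\ge Q_\pi(\tau)/2$. Thus $\beta_\pi\le2L_{\rm KL}(\pi)+\varepsilon/2$. ∎

### 8.2 The Hard Problems

Both lower bounds follow from one statement. For an integer $j\ge1$ and $0<\alpha\le1/6$, put

$$\nu=\big(1+\sqrt{2\log(1/\alpha)}\big)^2,\qquad \vartheta=(1-3\alpha)^j,$$

$$K'=\lfloor K/2\rfloor,\qquad k=\Big\lfloor\frac H{2j}\Big\rfloor,\qquad C=\frac{\alpha K'k^2}{8\nu}.$$

Let $T=C^{1-2^{-j}}$ for interactive learners, and $T=(C/(mk))^j$ for $m$-limited learners. For on-policy learners, use the second value with $m=1$.

**Proposition 8.1.** *There is a universal constant $c_1$ with the following property. Suppose that*

$$j\nu+1\le L\le H/4,\qquad\varepsilon\le\vartheta/8,\qquad S\ge\big(KHe^L\max\{1,T\}/\varepsilon\big)^{c_1}.$$

*Then the corresponding sample complexity is at least $2^{-15}\vartheta^4e^{L-j\nu}\,T\log S/\varepsilon^2$.*

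Assume these hypotheses through Appendix 8.5. They imply $k\ge H/(4j)\ge\nu$. Define

$$b=\sqrt{\nu/k}\le1,\qquad \mu=8\varepsilon/\vartheta\le1,\qquad R=\Big\lfloor\frac{L-j\nu}{\log2}\Big\rfloor-1\ge0,\qquad M=\lfloor S/2^R\rfloor .$$

Then $2^R\ge e^{L-j\nu}/4$ and $R+jk+1\le H$. The class below has $|\Pi|=2^RM\in[S/2,S]$. Set

$$N=\Big\lfloor\frac{\vartheta^4\,2^R\,T\log|\Pi|}{4096\,\varepsilon^2}\Big\rfloor,\qquad Z=\big\lceil(N+1)^2/\varepsilon\big\rceil.\tag{3}$$

We construct a problem on which $N$ images do not suffice.

**Actions.** Actions are pairs $(g,\zeta)\in[K']\times\{\pm1\}$, and $\zeta$ is called the sign of the action. If $K$ is odd, the extra action has the same effect as $(1,+1)$, and neither $\pi_0$ nor any policy in $\Pi$ uses it.

**A labelled tree.** The nodes are the action strings of length at most $jk$. Those of length $jk$ are leaves. A node whose length is a multiple of $k$ is a *junction*. For each non-leaf node $v$ and each $g\in[K']$, draw an independent uniform sign $\sigma_{v,g}$.

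Suppose the actions $(g_1,\zeta_1),\dots,(g_k,\zeta_k)$, taken at nodes $v_1=v,v_2,\dots,v_k$, lead from a junction $v$ to the next junction $v'$. Put

$$\psi(v')=(1-\alpha)\operatorname{clip}\Big(\frac1{\sqrt k}\sum_{a=1}^k\zeta_a\,\sigma_{v_a,g_a}\Big),$$

where $\operatorname{clip}$ is projection onto $[-1,1]$. Given all the signs $\sigma$, draw independent signs $\xi(v')$ with means $\psi(v')$. The root has a label $\eta(\varnothing)\in\{\pm1\}$, independent of $(\sigma,\xi)$. The other junctions are labelled by $\eta(v')=\eta(v)\,\xi(v')$.

A *reading* at a non-leaf node $v$ is a fresh random action, equal to $(g,\zeta)$ with probability

$$\frac{1+b\,\zeta\,\sigma_{v,g}}{2K'}.$$

A reading at a leaf is its label.

**Dynamics and loss.** The initial state is a context $z$, uniform on $\{\pm1,\dots,\pm Z\}$. An episode has four phases.

1. The signs of the first $R$ actions select a route $\rho\in\{\pm1\}^R$.
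2. The next $jk$ actions move from the root of the tree to a leaf.
3. At the leaf there is one decision step, where the expert plays $(1,\operatorname{sign}z)$. The loss is $1$ if the chosen sign differs from the expert's, and $0$ otherwise.
4. The remaining steps are idle.

The state records the time, the context, the route chosen so far and the current node. Hence $|\mathcal X|\le2ZK^H$.

**Source domain.** Let $p$ be uniform on $\{(1,\pm1)\}$ in phases 1 and 3, uniform on $[K']\times\{\pm1\}$ in phase 2, and concentrated on $(1,+1)$ in phase 4. A source image is an action drawn from $p$. The reference policy and all policies in $\Pi$ copy it.

**Target domain.** Draw an independent labelled tree for each route $\rho$, channel $i\in[M]$ and context $z$. Every image shows the time step. In phases 2 and 3, the image at $(z,\rho,v)$ also shows $M$ independent readings at $v$, one from each tree $(\rho,i,z)$. In phase 3, all of these readings are multiplied by $\operatorname{sign}z$.

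**Policies.** For $\omega=(\rho,i)$, the policy $\pi_\omega$ first takes route $\rho$ using the actions $(1,\pm1)$. It then copies channel $i$, playing $(1,\zeta)$ in phase 3 if that channel shows $\zeta$. It plays $(1,+1)$ in phase 4.

The divergence $D_2$ equals $\log2$ at every state of phases 1 and 3. It equals $\log(1+b^2)\le\nu/k$ in phase 2, and $0$ in phase 4. For every realization of the trees, therefore,

$$L(\pi_\omega)\le(R+1)\log2+j\nu\le L\qquad\text{for all }\omega .$$

**Prior.** Under $\mathbb P_0$, all root labels are independent and uniform. Under $\mathbb P_\omega$, they are independent, those of the trees $(\omega,z)$ have mean $\mu$, and the rest are uniform. We draw $\omega^\star$ uniformly, and then draw the target from $\mathbb P_{\omega^\star}$.

**Loss of the planted policy.** Run $\pi_{\omega^\star}$. Given $\sigma$, the products $\zeta\sigma_{v,g}$ along its path are independent signs of mean $b$. By Hoeffding's inequality, their sum over a block is below $\sqrt k$ with probability at most $\exp(-(\sqrt\nu-1)^2/2)=\alpha$.

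The $j$ values of $\psi$ along the path are therefore independent, and each has mean at least $(1-\alpha)(1-2\alpha)\ge1-3\alpha$. So the label of the leaf reached has mean at least $\mu\vartheta$. The policy errs exactly when this label is $-1$. Averaging over the prior,

$$\mathbb E\,\mathcal J_t(\pi_{\omega^\star})\le\frac12-\frac{\mu\vartheta}2.\tag{4}$$

### 8.3 Information in One Tree

We use the following form of strong data processing [17, 18]. Let $\sigma$ be a sign with any joint law with a variable $W$. Let $\zeta$ be $\sigma$ times a sign of mean $b$ that is independent of $(\sigma,W)$. Then

$$I(W;\zeta)\le b^2I(W;\sigma).\tag{5}$$

**Lemma 8.2.** *Take one labelled tree with a uniform root label. Fix a list of $n$ nodes, with repetitions allowed, and let $Y$ be the readings at them. Then $\Delta=\mathbb E\big[\mathbb E[\eta(\varnothing)\mid Y]^2\big]$ satisfies*

$$\Delta\le n/C^{1-2^{-j}}.$$

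*If no node occurs more than $m$ times, then also $\Delta\le n\,(mk/C)^j$.*

*Proof.* For a junction $v$, let $Y_v$ be the readings in its subtree, and let $n(v)$ be their number. The label $\eta(v)$ is uniform. Let $\bar P_v$ be the law of $Y_v$, and put

$$\phi_v=\mathbb E[\eta(v)\mid Y_v],\qquad\Delta(v)=\mathbb E\phi_v^2 .$$

Given $\eta(v)=\pm1$, the law of $Y_v$ is $(1\pm\phi_v)\bar P_v$.

Fix a non-leaf junction $v$. Its *block* consists of the nodes at depths $0,\dots,k-1$ below it. Let $n_x$ be the number of readings at a block node $x$. We claim that

$$\Delta(v)\le\frac1C\sum_{x\text{ in the block}}n_x\sum_{v'\text{ below }x}\Delta(v'),\tag{6}$$

where $v'$ ranges over the junctions that directly follow $v$.

Write $\eta=\eta(v)$, and let $\sigma$ now denote only the signs in the block. Split $Y_v$ into the block readings $U$ and the lower readings $W=(Y_{v'})_{v'}$. Given $(\eta,\sigma)$, the variables $U$ and $Y_{v'}$ are all independent, and

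$$Y_{v'}\sim\big(1+\eta\,\psi(v')\,\phi_{v'}\big)\bar P_{v'}.\tag{7}$$

*Step 1: only the dependence between $U$ and $W$ is informative.* The function $\psi$ is odd in $\sigma$, and $\sigma$ is symmetric. By (7), $W$ is therefore independent of $\eta$. So is $U$. Pinsker's inequality and the chain rule give

$$\tfrac12\Delta(v)\le I(\eta;U,W)=I(\eta;U\mid W)\le I(\eta,W;U)=I(W;U\mid\eta).\tag{8}$$

*Step 2: one sign has little influence on $W$.* Fix $\eta$ and $\sigma$, and flip the coordinate $\sigma_{x,g}$. This affects only the set $\mathcal V(x,g)$ of junctions $v'$ reached by playing $(g,+1)$ or $(g,-1)$ at $x$. For these, $\psi(v')$ changes by at most $2/\sqrt k$.

The densities in (7) are at least $\alpha$. KL divergence is additive over independent coordinates and is bounded by $\chi^2$ divergence. Hence the KL divergence between the two laws of $W$, in either direction, is at most

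$$\frac4{\alpha k}\sum_{v'\in\mathcal V(x,g)}\Delta(v').\tag{9}$$

*Step 3: one reading says little about one sign.* Keep $\eta$ fixed and expand $I(W;U)=\sum_aI(W;U_a\mid U_{<a})$. Suppose $U_a=(g,\zeta)$ is read at $x$. The index $g$ is uniform and independent of $(\sigma,W,U_{<a})$. Given $g$, the sign $\zeta$ is $\sigma_{x,g}$ times fresh noise of mean $b$. By (5),

$$I(W;U_a\mid U_{<a})\le\frac{b^2}{K'}\sum_{g=1}^{K'}I(W;\sigma_{x,g}\mid U_{<a}).$$

The likelihood of each earlier reading involves a single coordinate of $\sigma$. These coordinates therefore remain independent given $U_{<a}$. Writing $\sigma'$ for all coordinates other than $\sigma_{x,g}$, we obtain

$$I(W;\sigma_{x,g}\mid U_{<a})\le I(W,\sigma';\sigma_{x,g}\mid U_{<a})=I(W;\sigma_{x,g}\mid\sigma',U_{<a}).$$

Given $\sigma$, the variable $W$ is independent of $U_{<a}$. By convexity of KL divergence, the last expression is at most (9). The sets $\mathcal V(x,g)$ partition the junctions $v'$ below $x$, so

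$$I(W;U_a\mid U_{<a})\le\frac{4b^2}{\alpha kK'}\sum_{v'\text{ below }x}\Delta(v').$$

Sum over $a$ and apply (8). Since $8b^2/(\alpha kK')=1/C$, this proves (6).

*Step 4: induction.* At a leaf, $\Delta(v)\le n(v)$. Suppose $v$ has $d\ge1$ blocks beneath it, and that $\Delta(v')\le n(v')/C^{1-2^{1-d}}$ for each following junction. By (6),

$$\Delta(v)\le\frac{n(v)^2}{C^{2-2^{1-d}}}.$$

Since $\Delta(v)\le1$, we get $\Delta(v)\le\sqrt{\Delta(v)}\le n(v)/C^{1-2^{-d}}$. This proves the first bound.

For the second bound, each $v'$ lies below exactly $k$ block nodes. If all $n_x\le m$, then (6) gives $\Delta(v)\le(mk/C)\sum_{v'}\Delta(v')$. Iterate this $j$ times. ∎

### 8.4 Removing Adaptivity

Consider an interactive or $m$-limited learner that makes at most $N$ queries. We are bounding an average over the prior, so we may fix its training randomness and assume that it is deterministic. Let $a_\omega$ be the posterior probability that $\omega^\star=\omega$, given its transcript.

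**Lemma 8.3.** *If $|\Pi|\ge\big(N\log(|\mathcal X|+1)\big)^4$, then*

$$\mathbb E\max_\omega a_\omega\le3|\Pi|^{-1/8}+\frac{8\mu^2N}{2^R\,T\log|\Pi|}.$$

*Proof.* Generate all readings in advance. For $\omega=(\rho,i)$, let the table $\mathsf B_\omega$ contain $N$ readings at every node of every tree $(\omega,z)$. The $a$-th query of a state uses the $a$-th reading there.

Under $\mathbb P_0$, the tables are independent. Under $\mathbb P_\omega$, only the law of $\mathsf B_\omega$ changes, and $\mathbb P_\omega\ll\mathbb P_0$.

*Fixed lists.* For a fixed query list $\mathbf x$, let $\Lambda_\omega(\mathbf x,\mathsf B_\omega)$ be the likelihood ratio of $\mathbb P_\omega$ to $\mathbb P_0$ for the entries that $\mathbf x$ reads. Then

$$\Lambda_\omega(\mathbf x,\mathsf B_\omega)=\prod_z(1+\mu\phi_z),$$

where $\phi_z$ is the posterior mean under $\mathbb P_0$ of the root label of tree $(\omega,z)$. Under $\mathbb P_0$, the $\phi_z$ are independent and centered.

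Let $N_\rho(\mathbf x)$ count the queries in phases 2 and 3 on route $\rho$. For every list that the learner can produce, Lemma 8.2 gives

$$\mathbb E_0\Lambda_\omega(\mathbf x,\mathsf B_\omega)^2=\prod_z\big(1+\mu^2\,\mathbb E_0\phi_z^2\big)\le e^{u},\qquad u=\frac{\mu^2N_\rho(\mathbf x)}T .$$

Put $A=|\Pi|^{1/4}$. Since the likelihood ratio has mean one,

$$1-\mathbb E_0\min\{\Lambda_\omega(\mathbf x,\mathsf B_\omega),A\}=\mathbb E_0\big(\Lambda_\omega(\mathbf x,\mathsf B_\omega)-A\big)_+\le\min\Big\{1,\frac{e^u}A\Big\}\le\frac1{\sqrt A}+\frac{2u}{\log A}.\tag{10}$$

For the last step, consider separately $u\le\frac12\log A$ and $u>\frac12\log A$. The average of $u$ over $\omega$ is at most $\mu^2N/(2^RT)$.

*The learner's list.* Let $\mathbf X$ be the random list of queries made by the learner. A transcript consistent with the learner's rule occurs exactly when the table entries it reads have the recorded values. Hence the likelihood ratio of the transcript is $\Lambda_\omega=\Lambda_\omega(\mathbf X,\mathsf B_\omega)$, and $\mathbb E_0\Lambda_\omega=1$.

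Bayes' rule and the inequality $\max_\omega\Lambda_\omega\le A+\sum_\omega(\Lambda_\omega-A)_+$ give

$$\mathbb E\max_\omega a_\omega=\frac{\mathbb E_0\max_\omega\Lambda_\omega}{|\Pi|}\le\frac A{|\Pi|}+\frac1{|\Pi|}\sum_\omega\big(1-\mathbb E_0\min\{\Lambda_\omega,A\}\big).\tag{11}$$

*Decoupling.* Under $\mathbb P_0$, independence of the tables gives

$$\sum_\omega I(\mathbf X;\mathsf B_\omega)\le I\big(\mathbf X;(\mathsf B_\omega)_\omega\big)\le N\log(|\mathcal X|+1),$$

because there are at most $(|\mathcal X|+1)^N$ lists.

Replace $\mathbf X$ by a copy that is independent of the tables. By Pinsker's inequality, $\mathbb E_0\min\{\Lambda_\omega,A\}$ changes by at most $A\sqrt{I(\mathbf X;\mathsf B_\omega)/2}$. By concavity of the square root, the average change over $\omega$ is at most

$$A\sqrt{N\log(|\mathcal X|+1)/|\Pi|}\le|\Pi|^{-1/8}.$$

After this replacement, (10) applies conditionally on the list. Substituting in (11) gives

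$$\mathbb E\max_\omega a_\omega\le|\Pi|^{-3/4}+2|\Pi|^{-1/8}+\frac{8\mu^2N}{2^R\,T\log|\Pi|},$$

which implies the lemma. ∎

### 8.5 Deployment and Proof of Proposition 8.1

The next lemma shows that combining channels or using memory cannot replace knowledge of $\omega^\star$.

**Lemma 8.4.** *For every output policy,*

$$\mathbb E\,\mathcal J_t(\hat\pi)\ge\frac12-\frac\mu2\sqrt{\mathbb E\max_\omega a_\omega}-\frac N{2Z}.$$

*Proof.* Let $z$ be the deployment context and $\kappa=\operatorname{sign}z$. With probability at least $1-N/Z$, neither $z$ nor $-z$ was queried. Condition on the transcript and on such a value of $|z|$. Then $\kappa$ is uniform, and $\omega^\star$ has law $(a_\omega)$ independently of $\kappa$. Given these two variables, the trees at context $z$ have their prior law, which does not depend on $\kappa$.

Let $\Xi$ consist of the variables $\sigma$ and $\xi$ of these trees, the noise in their readings, and the policy's randomness. It is independent of $\kappa$, $\omega^\star$ and the root labels. It determines everything seen before the decision step, including the route $\rho$ and the leaf reached.

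Given $\Xi$, the decision image is equivalent to $(\kappa\eta_1,\dots,\kappa\eta_M)$, where $\eta_i$ is the root label of tree $(\rho,i,z)$. Given also $\kappa$, this vector has density

$$t\mapsto1+\kappa\mu\sum_{i=1}^Ma_{(\rho,i)}t_i$$

with respect to the uniform law on $\{\pm1\}^M$. The total variation distance between the cases $\kappa=+1$ and $\kappa=-1$ is

$$\mu\,\mathbb E_{t\text{ uniform}}\Big|\sum_ia_{(\rho,i)}t_i\Big|\le\mu\Big(\sum_ia_{(\rho,i)}^2\Big)^{1/2}\le\mu\sqrt{\max_\omega a_\omega}.$$

Any guess of $\kappa$ thus errs with conditional probability at least $\frac12-\frac\mu2\sqrt{\max_\omega a_\omega}$. Bound the loss by zero on the remaining contexts, average, and apply Jensen's inequality. ∎

*Proof of Proposition 8.1.* Let $B=KHe^L\max\{1,T\}/\varepsilon\ge2$. By (3) and the hypotheses,

$$N\le B^2\log S,\qquad\log(|\mathcal X|+1)=O(B\log S),\qquad1/\vartheta\le B .$$

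Since $|\Pi|\ge S/2$ and $S\ge B^{c_1}$, a large enough universal $c_1$ ensures that

$$|\Pi|\ge\big(N\log(|\mathcal X|+1)\big)^4,\qquad3|\Pi|^{-1/8}\le\vartheta^2/8,\qquad\log|\Pi|\ge\tfrac12\log S .$$

By (3) and $\mu=8\varepsilon/\vartheta$, the last term in Lemma 8.3 is at most $\vartheta^2/8$. Hence $\mathbb E\max_\omega a_\omega\le\vartheta^2/4$. Lemma 8.4 and (4) give

$$\mathbb E\big[\mathcal J_t(\hat\pi)-\mathcal J_t(\pi_{\omega^\star})\big]\ge\frac{\mu\vartheta}4-\frac N{2Z}\ge\frac{3\varepsilon}2.\tag{12}$$

Every target in the support of the prior satisfies the alignment assumption. So no interactive or $m$-limited learner, with its corresponding value of $T$, is successful with $N$ images.

Now take an on-policy learner, and stop it just before any episode whose context has appeared earlier. The result is a $1$-limited learner, with the initial states counted as its internal randomness. It differs from the original with probability at most $\binom N2/(2Z)\le\varepsilon/4$. By (12), the original learner has average excess loss at least $5\varepsilon/4$, so it is not successful either.

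In each case, the sample complexity is at least

$$N+1\ge\frac{\vartheta^4\,2^R\,T\log|\Pi|}{4096\,\varepsilon^2}\ge\frac{2^{-15}\vartheta^4e^{L-j\nu}\,T\log S}{\varepsilon^2}.\qquad∎$$

### 8.6 Proofs of Theorems 6.1 and 6.2

Both proofs use $K'\ge K/3$ and $k\ge H/(4j)$.

*Proof of Theorem 6.1.* Take $\alpha=1/6$ and $j=\lceil\log_2\log(4KH)\rceil$. Then $\nu<9$, $\vartheta=2^{-j}$ and

$$2<\log(4KH)\le2^j\le2\log(4KH).$$

For large $c_0$, the hypotheses give $L\ge9j+1$ and $\varepsilon\le\vartheta/8$. Since $T\le KH^2$, they also give the required lower bound on $S$.

Next, $C\le(4KH)^2$ implies $C^{2^{-j}}\le e^2$. Therefore

$$T\ge\frac C{e^2}\ge\frac{\alpha KH^2}{384\,e^2\,\nu j^2}.$$

Proposition 8.1 yields, for a universal $c>0$,

$$N_{\rm int}\ge\frac c{j^2(16e^9)^j}\cdot\frac{KH^2e^L\log S}{\varepsilon^2}.$$

The first factor is at least $1/\Gamma$ when $c_0$ is large. ∎

*Proof of Theorem 6.2.* Take $j=\lfloor L/(7\log L)\rfloor$ and $\alpha=1/(6j)$. Since $L\ge22$, we have $1\le j\le L/21$. Bernoulli's inequality gives $\vartheta\ge1/2$, so $\varepsilon\le\vartheta/8$. Also

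$$\nu\le2+4\log(6j)\le6\log L,\qquad j\nu\le6L/7\le L-1 .$$

Since $T\le(KH)^j$, the required lower bound on $S$ holds when $c_0\ge3c_1$. Finally,

$$\frac C{mk}=\frac{\alpha K'k}{8\nu m}\ge\frac{KH}{576\,j^2\nu\,m}\ge\frac{KH}{28\,mL^2}.$$

Apply Proposition 8.1, using $\vartheta^4\ge2^{-4}$ and $e^{L-j\nu}\ge1$. ∎

### 8.7 Proof of Proposition 6.4

The learner ignores the images when choosing its training actions. It uses the true state to sample from

$$\tilde p(\cdot\mid x)=\Big(1-\frac1H\Big)p(\cdot\mid x)+\frac1H\operatorname{Unif}\big(\operatorname{supp}p(\cdot\mid x)\big).$$

This kernel has the same support as $p$ and is at least $1/(KH)$ there. Since $-H\log(1-1/H)\le2$, every $\pi\in\Pi$ has alignment cost at most $L+2$ relative to $\tilde p$. Expectations below refer to these rollouts.

Fix $\pi$, and put $\tilde r_h=q_\pi(u_h\mid x_h)/\tilde p(u_h\mid x_h)$. For complex $t$, expand

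$$F(t)=\prod_{h=1}^H\big(1+t(\tilde r_h-1)\big)=\sum_{d=0}^Ht^dF_d .$$

Then $\mathcal J_t(\pi)=\mathbb E[F(1)\ell]$.

Given the past and $x_h$, the variable $\tilde r_h-1$ has mean zero. Its variance $\chi_h$ satisfies $\log(1+\chi_h)=D_2(q_\pi(\cdot\mid x_h)\|\tilde p(\cdot\mid x_h))$. For $|t|=2$, the squared modulus of the $h$-th factor has conditional mean $1+4\chi_h\le(1+\chi_h)^4$. Successive conditioning, as in Lemma 5.1, gives $\mathbb E|F(t)|^2\le e^{4(L+2)}$.

Averaging over the circle $|t|=2$ yields $\sum_d4^d\,\mathbb EF_d^2\le e^{4(L+2)}$. Hence

$$\mathbb E\Big|F(1)-\sum_{d\le D}F_d\Big|\le2^{-D}e^{2(L+2)}\le\frac\varepsilon4$$

for an integer $D=O(L+\log(1/\varepsilon))$.

Form $\hat F_d$ by replacing each $\tilde r_h$ with $\pi(u_h\mid y_h)/\tilde p(u_h\mid x_h)\in[0,KH]$. Given the trajectory, these replacements are independent and unbiased. Since $F_d$ is multilinear in the ratios, $\ell\sum_{d\le D}\hat F_d$ estimates $\mathcal J_t(\pi)$ with bias at most $\varepsilon/4$. Its absolute value is at most

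$$\sum_{d\le D}\binom Hd(KH)^d\le2(KH^2)^D .$$

Average this estimate over $O\big((KH^2)^{2D}\log S/\varepsilon^2\big)$ episodes. By Hoeffding's maximal inequality, the expected largest deviation from the mean, over all $\pi\in\Pi$, is at most $\varepsilon/4$. The policy with the smallest estimate therefore has expected excess loss at most $\varepsilon$. Each episode uses $H$ images, so the total is $(KH)^{O(L+\log(1/\varepsilon))}\log S$. ∎
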